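# Ordering Vectors Can Be Exponentially Suboptimal for Breaking Symmetries in Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to remove symmetric solutions from a binary program is to keep the maximizer of a fixed linear function in each orbit. Lexicographic constraints, orbitopes and Friedman's fundamental domains all work this way. We show that this principle can have an exponential cost, whichever function is used. For an explicit permutation group on $12m$ variables, $30m+1$ inequalities keep exactly one binary point of every orbit, while every linear choice of unique representatives needs at least $2^{m-1}$ inequalities if no auxiliary variables are allowed.

When symmetries may also complement variables, a convex fundamental domain with linearly many facets achieves such a gap. For a second family of groups with complementation, fixing variables removes all symmetry, yet every generalized Dirichlet domain with unique binary representatives has exponential linear and semidefinite extension complexity. In particular, not every fundamental domain is a generalized Dirichlet domain, which answers a question of Verschae, Villagra and von Niederhäusern.

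## 1 Introduction

When an integer program is invariant under a group, a solver needs to examine only one solution from each orbit. Adding constraints to enforce this involves two decisions: which representatives to keep, and how to describe them by inequalities. The first decision is usually made by fixing an "ordering vector" $c$ and keeping the points that maximize $\langle c,x\rangle$ in their orbits.

For example, consider several cyclic schedules with three periods. Each schedule can be rotated on its own, and all of them can be reversed in time simultaneously. The lexicographic order represents the two nonconstant rotation classes of a row by $(1,0,0)$ and $(1,1,0)$. These have different mirror axes, so handling the rotations interferes with handling the reversal. The representatives $(1,0,0)$ and $(0,1,1)$ share an axis and avoid the difficulty. However, no ordering vector singles out both, since its first entry would have to be both the unique largest and the unique smallest.

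In this paper we show that local obstructions of this kind can make all ordering vectors exponentially worse than another choice of representatives.

Our starting point is the work of Friedman [4], who used ordering vectors to construct fundamental domains for affine actions of finite groups on binary polytopes. Taking the entries of $c$ to be powers of two gives the lexicographic representatives behind lex-leader constraints [2], orbitopes [10] and symretopes [8]. Verschae, Villagra and von Niederhäusern [17] extended the construction to sequences of ordering vectors. Their *generalized Dirichlet domains* include a domain with at most $n-1$ facets for every permutation group, although that domain may keep many binary points of one orbit. They asked whether their construction produces all fundamental domains.

Lexicographic representatives are known to be hard to recognize [2, 12], and hardness persists for other orderings [13]. Anders, Brenner and Rattan [1] show that efficient complete symmetry breaking for matrices, with any representatives, would put graph isomorphism in coNP. Heule [7] searches for optimal constraints on very small graphs without prescribing the representatives. We do not know of an earlier family of groups for which some choice of representatives has a small description but no linear choice does.

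We prove four results. A set is called *complete* if it contains exactly one binary point from each orbit.

- The quaternion group has a fundamental domain with three facets that is not a generalized Dirichlet domain. This holds even for its permutation action on eight variables (Theorem 1).
- A permutation group on $12m$ variables has a complete system of $30m+1$ inequalities. Any complete system in the same variables whose representatives come from an ordering vector has at least $2^{m-1}$ inequalities. This covers every lexicographic order and allows arbitrary real coefficients (Theorem 2).
- For a group on $32m$ variables that also uses complementation, the same lower bound holds, and there is a complete convex fundamental domain with $6m+2$ inequalities (Theorem 3).
- For another family with complementation, fixing three quarters of the $n$ variables is complete. Every complete generalized Dirichlet domain has linear and semidefinite extension complexity $2^{\Omega(n)}$. The construction also makes separation NP-hard for any polynomial time rule that chooses complete ordering vectors (Theorem 4).

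Any set of binary points can be described by $2^n$ inequalities, so the lower bounds in Theorems 2 and 3 are optimal up to the constant in the exponent.

Section 2 gives the definitions and the quaternion example. Section 3 develops the upper and lower bound arguments, which Sections 4 and 5 apply. Section 6 treats separation and extended formulations, and Section 7 concludes.

## 2 Group Actions and Ordering Vectors

We let binary variables take the values $\pm1$. This affine change of coordinates affects neither the number of inequalities nor the sets that ordering vectors can select. Thus $X=[-1,1]^n$, and its extreme points are the *binary points*. Throughout, $G$ is a group of signed permutation matrices, where a sign change is the complementation of a variable. We do not count the bounds defining $X$ as inequalities.

As in [17], a *fundamental domain* is a closed convex set $F\subseteq\mathbb R^n$ whose translates $gF$, $g\in G$, cover $\mathbb R^n$ and have pairwise disjoint interiors. The domains we construct are cones, and intersecting them with $X$ gives minimal fundamental domains in the sense of [4].

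For an ordering vector $c\in\mathbb R^n$, let
$$F_c=F_c(G)=\{x \mid \langle c,x\rangle\ge\langle c,gx\rangle\ \ \forall g\in G\}.$$
The binary points of $F_c$ are the *leaders* of $c$. A polyhedron is *additive* if it is complete and its binary points are exactly the leaders of some $c$. Friedman's universal vector $\hat c=(2^{n-1},\dots,2,1)$ takes distinct values on distinct binary points, so $F_{\hat c}$ is always additive.

Now take vectors $c_1,\dots,c_l$. Put $G_0=G$, and let $G_i$ be the stabilizer of $c_i$ in $G_{i-1}$. If this chain decreases strictly to the trivial group, then $\bigcap_i F_{c_i}(G_{i-1})$ is a *generalized Dirichlet domain*, or GDD [17].

**Lemma 1.** *Every GDD contains all the leaders of some ordering vector. Hence every complete GDD is additive.*

Proof: Let $c=\sum_i\varepsilon^ic_i$. For small $\varepsilon>0$, a leader $x$ of $c$ maximizes $(\langle c_1,x\rangle,\dots,\langle c_l,x\rangle)$ lexicographically over its orbit. An element of $G_{i-1}$ leaves the first $i-1$ entries unchanged, so it cannot increase the $i$th. □

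Identify $\mathbb R^4$ with the quaternions $\mathbb H$, writing $y=y_0+y_1\mathbf i+y_2\mathbf j+y_3\mathbf k$. The group $Q=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ acts by left multiplication, and its generators act as the signed permutations
$$\mathbf i y=(-y_1,y_0,-y_3,y_2),\qquad \mathbf j y=(-y_2,y_3,y_0,-y_1).$$
Let $D=\{y\in\mathbb H\mid y_1,y_2,y_3\ge0\}$.

**Theorem 1.** *The set $D$ is a complete fundamental domain for $Q$ and is not a GDD. For the permutation action of $Q$ on $\mathbb R^Q$ by left translation, the set*
$$D'=\{x\mid x_{\mathbf i}\ge x_{-\mathbf i},\ x_{\mathbf j}\ge x_{-\mathbf j},\ x_{\mathbf k}\ge x_{-\mathbf k}\}$$
*is a fundamental domain and is not a GDD.*

Proof: The group acts freely on the 16 binary points of $\mathbb H$ and preserves the product of the coordinates. So there are two orbits, represented by $(1,1,1,1)$ and $(-1,1,1,1)$. Since $D$ is the union of the two closed orthants containing these points, it is a complete fundamental domain. The map $x\mapsto\sum_q x_q\,q$ from $\mathbb R^Q$ to $\mathbb H$ is linear, surjective and equivariant, and $D'$ is the preimage of $D$. So $D'$ is also a fundamental domain.

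A GDD lies in $F_c$ for some $c$ that is not fixed by the group. If $D\subseteq F_c$, then the quaternions $1$ and $-1$ both lie in $F_c$. This gives $\pm c_0\ge\max_l|c_l|$, so $c=0$. If $D'\subseteq F_c$, then $F_c$ contains the unit vector indexed by $1\in Q$ and its negative. The corresponding entry of $c$ is then both largest and smallest, so $c$ is constant and is fixed by $Q$. □

The translates of $D$ partition the binary points of the 4-cube into eight edges that use all four directions. Partitions of this kind are familiar in the study of subcube partitions (see [3]), and actions of $Q$ on binary words occur in coding theory [15].

## 3 Coupled Products of Groups

For groups that act on disjoint sets of variables, Friedman [4] showed that the domain $F_c$ of the product is the product of the individual domains. We now couple the factors through one small quotient.

Let $\Gamma=H\rtimes A$ be a group of signed permutations of $\mathbb R^d$, where $A$ has prime order. Define
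$$\Gamma_m=\{(g_1,\dots,g_m)\in\Gamma^m\mid Hg_1=\dots=Hg_m\}=H^m\rtimes A.$$
This group acts on $m$ blocks of $d$ variables. Each block has its own copy of $H$, and $A$ acts on all blocks at once.

For upper bounds we normalize each block and then deal with $A$. Similar two-stage constructions are used for wreath products in [1].

**Lemma 2.** *Let $P_0\subseteq\mathbb R^d$ be an $A$-invariant polyhedron that is complete for $H$ and is defined by $f$ inequalities. Then $P=P_0^m\cap F_{\hat c}(A)$ is complete for $\Gamma_m$ and is defined by $fm+|A|-1$ inequalities. If $P_0$ is a fundamental domain for $H$, then $P$ is a fundamental domain for $\Gamma_m$.*

Proof: Any binary point can be moved into $P_0^m$ by $H^m$ and then into $P$ by $A$. Suppose that $x$ and $y=hax$ are binary points of $P$, with $h\in H^m$ and $a\in A$. Then $ax$ and $y$ lie in $P_0^m$ and in the same $H^m$-orbit, so $y=ax$. Since $F_{\hat c}(A)$ is complete for $A$, we get $y=x$.

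If $P_0$ is a fundamental domain, the same two moves bring any real point into $P$. Suppose that $x$ and $y=hax$ are interior to $P$. Then $ax$ and $y$ are interior to $P_0^m$, so $h=1$. No nontrivial signed permutation fixes $\hat c$. Thus $a\ne1$ would give both $\langle\hat c,x\rangle>\langle\hat c,y\rangle$ and the reverse strict inequality. □

Call a binary point of $\mathbb R^d$ *neutral* if it is fixed by some element of $\Gamma\setminus H$. Because $|A|$ is prime, a neutral point is fixed by some element of every coset of $H$.

We say that $\Gamma$ has the *exchange property* if every $c\in\mathbb R^d$ has leaders $u,u',v,v'$, with respect to $\Gamma$, such that
$$u,u'\text{ are neutral},\qquad v,v'\text{ are not neutral},\qquad u+u'=v+v'.$$
Note that $u\ne u'$, since otherwise all four binary points would coincide.

The lower bound uses a midpoint argument that goes back to Jeroslow [9] and was developed into the method of hiding sets by Kaibel and Weltge [11]. The difficulty here is that the argument must work for every $c$, whatever the relative sizes of its entries. We state it for the direct product $(\Gamma_m)^r$ acting on $r$ disjoint sets of variables.

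**Lemma 3.** *Suppose that $\Gamma$ has the exchange property. Let $P$ be defined by $f$ inequalities and contain all the leaders of some ordering vector for $(\Gamma_m)^r$. Then $P$ contains at least*
$$1+(2^r-1)\left(1-f/2^{m-1}\right)$$
*binary points of a single orbit. In particular, an additive polyhedron for $\Gamma_m$ needs at least $2^{m-1}$ inequalities.*

Proof: First let $r=1$, and write the ordering vector in blocks as $c=(c_1,\dots,c_m)$. For each block $b$ choose $u_b,u_b',v_b,v_b'$ by the exchange property. Let
$$\gamma=\min\{\langle c_b,v-gv\rangle\mid 1\le b\le m,\ v\in\{v_b,v_b'\},\ g\in\Gamma\setminus H\}\ \ge 0.$$
After renumbering the blocks, the minimum is attained in block $m$, by a point $v$ and an element $g_0$. Put $w=g_0v$. Then $w\neq v$, because $v$ is not neutral. The minimality of $\gamma$ and the fact that $v$ is a leader give
$$\langle c_m,hw\rangle\le\langle c_m,w\rangle\quad(h\in H),\qquad \langle c_m,gw\rangle\le\langle c_m,w\rangle+\gamma\quad(g\in\Gamma).\tag{1}$$

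Consider the set of $2^{m-1}$ points
$$Y=\{u_1,u_1'\}\times\dots\times\{u_{m-1},u_{m-1}'\}\times\{w\}.$$
For $y\in Y$, let $y^*$ be obtained by replacing $w$ with $v$. Every block of $y^*$ is a leader for $\Gamma$, so $y^*$ is a leader for $\Gamma_m$. Each of the first $m-1$ blocks is fixed by some element of $Hg_0$, so $y$ and $y^*$ are distinct points of one orbit.

Let $z$ be obtained from $y\in Y$ by replacing one block $b<m$ with $v_b$ or $v_b'$. We claim that $z$ is a leader. By (1), an element of $H^m$ increases the value of no block. Any other element of $\Gamma_m$ decreases the value of block $b$ by at least $\gamma$. It increases the value of block $m$ by at most $\gamma$, and it does not increase the others. This proves the claim.

Two distinct points $y,y'\in Y$ contain $u_b$ and $u_b'$ in some block $b<m$. Replacing these by $v_b$ and $v_b'$ gives leaders $z,z'$ with $y+y'=z+z'$. So an inequality that holds for all leaders is violated by at most one point of $Y$.

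For general $r$, the leaders are the tuples of leaders of the factors. Carry out the construction in each factor $i$, and list the resulting set as $y_i(t)$, $1\le t\le2^{m-1}$. For $S\subseteq\{1,\dots,r\}$, let $y(t,S)$ have components $y_i(t)$ for $i\in S$ and $y_i(t)^*$ for $i\notin S$. For fixed $t$ these are $2^r$ distinct points of one orbit, and $y(t,\emptyset)\in P$.

For fixed $S$ and $t\ne t'$, the sum $y(t,S)+y(t',S)$ is a sum of two leaders. Hence $y(t,S)\notin P$ for at most $f$ values of $t$. Summing over nonempty $S$ and averaging over $t$ gives the bound. □

## 4 Cyclic Groups with a Common Reflection

We return to the example in the introduction. Let $\Gamma=S_3$ permute the columns of a $4\times3$ matrix. Let $H$ be the group of cyclic shifts, and let $A$ be generated by the exchange of columns 2 and 3.

**Theorem 2.** *The permutation group $\Gamma_m=Z_3^m\rtimes Z_2$ on $12m$ variables has a complete polyhedron defined by $30m+1$ inequalities. Every additive polyhedron for this group needs at least $2^{m-1}$ inequalities.*

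Proof: Keep a binary matrix if its first nonconstant row, when there is one, has equal entries in columns 2 and 3. A nonconstant row has exactly one cyclic shift with this property, and a matrix with constant rows is fixed by $H$. So the rule is complete for $H$.

The rule forbids each partial assignment in which the first $i-1$ rows are constant and $x_{i2}\ne x_{i3}$. There are $\sum_{i=1}^4 2^{i-1}\cdot2=30$ such assignments, and each is excluded by one inequality saying that some assigned variable takes the opposite value. This system is $A$-invariant, so Lemma 2 gives the upper bound.

For the lower bound we verify the exchange property. In each row of $c$, choose distinct columns holding a largest and a smallest entry. With the first column associate the row that is $+1$ there and $-1$ elsewhere. With the second associate the row that is $-1$ there and $+1$ elsewhere. Each of these rows maximizes its inner product with that row of $c$ over all column permutations. The only transposition that fixes it is the one that fixes its associated column.

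There are four rows and only three unordered pairs of columns, so two rows have the same pair $\{\alpha,\beta\}$. For $\ell,\ell'\in\{\alpha,\beta\}$, let $x(\ell,\ell')$ use the pattern associated with $\ell$ in the first of these rows and the pattern associated with $\ell'$ in the second. Fill the other rows with $+1$. All four matrices are leaders, and $x(\ell,\ell')$ is neutral exactly when $\ell=\ell'$. Since
$$x(\alpha,\alpha)+x(\beta,\beta)=x(\alpha,\beta)+x(\beta,\alpha),$$
Lemma 3 applies. □

## 5 Fundamental Domains from Quaternions

The small system in Theorem 2 only has to be correct on binary points. One might hope that ordering vectors are at least competitive with other fundamental domains, which must also tile $\mathbb R^n$. We use the domain $D$ to show that this fails when complementation is allowed.

Let $\sigma$ be the automorphism of $\mathbb H$ given by $\mathbf i\mapsto\mathbf j\mapsto\mathbf k\mapsto\mathbf i$. It permutes the coordinates and preserves $D$. On $T=\mathbb H^3=\mathbb R^{12}$ define
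$$q(x^0,x^1,x^2)=(qx^0,qx^1,qx^2)\quad(q\in Q),\qquad a(x^0,x^1,x^2)=(\sigma x^2,\sigma x^0,\sigma x^1).$$
Then $a^3=1$ and $aqa^{-1}=\sigma(q)$, so $Q\rtimes\langle a\rangle$ acts on $T$ by signed permutations. For $p\in\mathbb H$, the point $\xi(p)=(p,\sigma p,\sigma^2p)$ is fixed by $a$, and so its orbit is $Q\xi(p)$.

Write $\mathbb F_4=\{0,1,\omega,\omega^2\}$. Let $q\mapsto\bar q$ be the homomorphism from $Q$ to the additive group of $\mathbb F_4$ that sends $\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k$ to $0,1,\omega,\omega^2$. It satisfies $\overline{\sigma q}=\omega\bar q$. For binary $p$, we say that $q\xi(p)$ has *type* $\bar q$. Types play the role of the mirror axes in the previous example.

**Lemma 4.** *Every ordering vector $c\in T$ has leaders of at least two different types.*

Proof: Suppose not. Multiplying $c$ by an element of $Q$, we may assume that every leader of the form $q\xi(p)$ has $q=\pm1$. Define the linear function $f(p)=\langle c,\xi(p)\rangle$ on $\mathbb H$. For every binary $p$ we then have
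$$|\langle c,q\xi(p)\rangle|<|f(p)|\qquad(q=\mathbf i,\mathbf j,\mathbf k).$$
Let $\eta=\mathbf i+\mathbf j+\mathbf k$. Since $\sigma\eta=\eta$, we have $\eta\,\xi(p)=\xi(\eta p)$. Adding the three inequalities gives
$$|f(\eta p)|<3|f(p)|.\tag{2}$$

Fix $q\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, and put $\alpha_q=f(q)$ and $\beta_q=f(\eta q)$. Both points $(\eta\pm1)q$ are binary, and $\eta^2=-3$. So (2) gives
$$|-3\alpha_q\pm\beta_q|<3|\beta_q\pm\alpha_q|.$$
Squaring yields $\beta_q^2\pm3\alpha_q\beta_q>0$ for both signs, and therefore $\beta_q^2>9\alpha_q^2$.

The four vectors $q$ form an orthonormal basis, as do the four vectors $\eta q/\sqrt3$. Summing over $q$ gives $3\|f\|^2>9\|f\|^2$, which is impossible. □

One block of our group will consist of the 32 variables of
$$T\times T\times\mathbb R^{\mathbb F_4}\times\mathbb R^{\mathbb F_4}.$$
Label the last two factors by $\lambda=1$ and $\lambda=\omega$. Let $H=Q\times Q$. An element $(q,q')$ acts on the first two factors by $q$ and $q'$. On factor $\lambda$ it translates the index set $\mathbb F_4$ by $\bar q+\lambda\bar q'$. The element $a$ acts on both copies of $T$ as above, and it multiplies both index sets by $\omega$. Conjugation by $a$ sends $(q,q')$ to $(\sigma q,\sigma q')$, so this defines a group $\Gamma=H\rtimes A$ with $A=\langle a\rangle$.

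**Theorem 3.** *The signed permutation group $\Gamma_m=Q^{2m}\rtimes Z_3$ on $32m$ variables has a complete fundamental domain defined by $6m+2$ inequalities. Every additive polyhedron for this group, and hence every complete GDD, needs at least $2^{m-1}$ inequalities.*

Proof: Define $\pi:T\to\mathbb H$ by $\pi(x)=x^0+x^1+x^2$. Then $\pi(qx)=q\pi(x)$ and $\pi(ax)=\sigma\pi(x)$. Let $P_0$ consist of the points whose first two components are both mapped into $D$. This set has six inequalities and is $A$-invariant. By Theorem 1 it is a fundamental domain for $H$. The image under $\pi$ of a binary point has odd coordinates, so it lies in an open orthant. Hence $P_0$ is complete for $H$, and Lemma 2 gives the upper bound.

We now verify the exchange property. Given $c\in\mathbb R^{32}$, Lemma 4 provides leaders of types $\tau,\tau+\delta$ in the first copy of $T$ and leaders of types $\tau',\tau'+\delta'$ in the second, with $\delta,\delta'\ne0$. Choose $\lambda\in\{1,\omega\}$ with $\lambda\delta'\ne\delta$. Then $\delta$ and $\lambda\delta'$ generate $\mathbb F_4$ additively. So for every $\ell\in\mathbb F_4$ there is a pair of leaders
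$$y(\ell)=(q\xi(p),\,q'\xi(p'))\qquad\text{with}\qquad\bar q+\lambda\bar q'=\ell.$$

With $h=(q,q')$, the element $hah^{-1}$ fixes $y(\ell)$. It is the only element of $Ha$ that does so, because $H$ acts freely on the binary points of $T\times T$. On the index set of factor $\lambda$ it acts by $t\mapsto\omega(t+\ell)+\ell$, whose only fixed point is $\ell$.

Choose distinct indices $\alpha,\beta$ holding a largest and a smallest entry of $c$ in factor $\lambda$. Let $z(\alpha)$ be the binary vector that is $+1$ only at $\alpha$, and let $z(\beta)$ be the one that is $-1$ only at $\beta$. For $\ell,\ell'\in\{\alpha,\beta\}$, let $x(\ell,\ell')$ consist of $y(\ell)$, the vector $z(\ell')$ in factor $\lambda$, and the all-ones vector in the remaining factor.

Each component of $x(\ell,\ell')$ is optimal in its own orbit, so $x(\ell,\ell')$ is a leader. It is neutral exactly when $\ell=\ell'$. Finally,
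$$x(\alpha,\alpha)+x(\beta,\beta)=x(\alpha,\beta)+x(\beta,\alpha).$$
Lemmas 3 and 1 complete the proof. □

In practice one often imposes only some of the constraints and accepts a few duplicates. This does not close the gap.

**Corollary 1.** *Let $\Gamma_m$ be the group of Theorem 2 or Theorem 3. Then $(\Gamma_m)^r$ has a complete polyhedron with $O(mr)$ inequalities, which in the second case is a fundamental domain. Any system of at most $2^{m-2}$ inequalities in the original variables that holds for all the leaders of some ordering vector keeps more than $2^{r-1}$ binary points of one orbit.*

Proof: For the first claim, take the product of $r$ copies of the polyhedron in the theorem. The second claim follows from Lemma 3. □

## 6 Separation and Extended Formulations

A large number of inequalities need not make $F_c$ intractable. Friedman separates over $F_c$ for column permutations by solving a matching problem. For the groups $\Gamma_m$ one can optimize block by block within each coset of $H^m$. We now construct groups for which every complete GDD is hard in these stronger senses, although the symmetry can be removed by fixing variables.

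A block now has four variables, indexed by $\mathbb F_4$. For a set $U\subseteq\mathbb F_4$ of even size and $t\in\mathbb F_4$, let $(U,t)$ be the signed permutation that translates the indices by $t$ and then changes the signs on $U$. Put $s(U)=\sum_{\ell\in U}\ell$. Translation does not change the sum of an even set, so $(U,t)\mapsto(s(U),t)$ is a homomorphism to $\mathbb F_4^2$.

Let $(V,E)$ be a nonempty graph without isolated nodes. Put $J=\{*\}\cup V\cup E$, and let $K$ be a second copy of $E$. Let $N$ be the $K\times J$ matrix over $\mathbb F_2$ whose row for $e=uv$ has ones in the columns $*,u,v,e$. No column of $N$ is zero.

We use $m=|V|+2|E|+2$ blocks, indexed by $\{0\}\cup J\cup K$. Let $G$ consist of the tuples $(U_b,t_b)_b$ that satisfy, with $s_b=s(U_b)$,
$$t_0=\omega s_0+\sum_{k\in K}s_k,\qquad t_j=s_0\ \ (j\in J),\qquad t_k=s_0+\sum_{j\in J}N_{kj}s_j\ \ (k\in K).\tag{3}$$
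Write these equations as $t=Ms$. The even sets $U_b$ can be chosen freely and determine $t$, so $G$ is a group of order $8^m$ acting on $n=4m$ variables. The *parity* of a block of a binary point is the parity of its number of negative entries.

**Lemma 5.** *The set $O=\{x\mid x_{b,\ell}\ge0\text{ for all }b\text{ and all }\ell\ne0\}$ is a complete fundamental domain for $G$. The action on binary points is free, and two binary points lie in the same orbit exactly when their blocks have the same parities.*

Proof: Every principal minor of $M+I$ is nonzero. Indeed, a principal submatrix that omits block 0 is triangular with unit diagonal. In one that contains block 0, the entry at $(0,0)$ is $\omega+1$ and has cofactor 1, while all other entries lie in $\mathbb F_2$. Its determinant therefore lies outside $\mathbb F_2$.

Suppose that $x$ and $gx$ are binary points of $O$. Their negative entries occur only at index 0, so $U_b\subseteq\{0,t_b\}$ for every $b$. Let $W=\{b\mid U_b\ne\emptyset\}$. On $W$ we have $s_b=t_b\ne0$, and outside $W$ we have $s_b=0$. Thus $s$ restricted to $W$ lies in the kernel of a principal submatrix of $M+I$. It follows that $W=\emptyset$ and $g=1$.

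The $8^m\cdot2^m$ images of the binary points of $O$ are therefore distinct, and so they exhaust all $16^m$ binary points. Since $O$ is a union of closed orthants, it is a complete fundamental domain, and the action is free. The group preserves the parities of the blocks, and each parity class has $8^m$ points, so these classes are the orbits. □

On binary points, the inequalities of $O$ simply fix $3m$ variables to $+1$. In contrast, a complete GDD is forced to handle the entire group in its first step.

**Lemma 6.** *Let $F$ be a complete GDD for $G$ with first vector $c$. Then $F=F_c$, and in every block $b$ the minimum of $|c_{b,\ell}|$ is attained at a unique index $z_b$.*

Proof: Let $G_1$ be the stabilizer of $c$. Then $F=F_c\cap F'$, where $F_c$ is $G_1$-invariant and $F'$ meets every $G_1$-orbit of binary points. By completeness, the leaders of $c$ in each parity class form a single $G_1$-orbit. Each class therefore has exactly $|G_1|$ leaders.

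By Lemma 5, leaders are found by maximizing in each block separately, subject to its parity. So in each block the number of even maximizers equals the number of odd maximizers. Let $Z_b$ be the set of indices minimizing $|c_{b,\ell}|$. If the minimum is positive, the two numbers are $1$ and $|Z_b|$. Hence $|Z_b|\ge2$ implies that $c$ vanishes on $Z_b$.

Suppose that $\ell\ne\ell'$ both lie in $Z_b$, and put $\delta=\ell+\ell'$. Take a leader $x$ with all blocks even, and change its signs at $(b,\ell)$ and $(b,\ell')$. The result is a leader in the same class, so it equals $gx$ for some $g\in G_1$.

On an even block, $(U,t)$ adds $s(U)$ to the sum of the indices of the negative entries. So this $g$ has $s_b=\delta$, and all its other $s$-coordinates are zero. Its translation in block $b'$ is thus $M_{b'b}\delta$. Since $g$ fixes $c$,
$$Z_{b'}+M_{b'b}\,\delta=Z_{b'}\qquad\text{for all }b'.\tag{4}$$

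By (4), the property $|Z_b|\ge2$ passes from $b$ to every $b'$ with $M_{b'b}\ne0$. By (3), it passes from any block in $J$ to some block in $K$, and from any block in $K$ to block 0. Thus $|Z_0|\ge2$.

If $\delta$ is a nonzero difference of elements of $Z_0$, then (4) shows that $Z_0$ is invariant under translation by $\omega\delta$. Then $\omega\delta$ is also such a difference, so $Z_0$ is invariant under $\omega^2\delta$ as well. Hence $Z_0=\mathbb F_4$. As $M_{b'0}\ne0$ for all $b'$, every $Z_{b'}$ equals $\mathbb F_4$. This gives $c=0$, which is not allowed in a GDD.

So every $Z_b$ is a singleton, and each block has one maximizer of each parity. Hence $|G_1|=1$ and $F=F_c$. □

We next find the stable sets of the graph among the inequalities of $F_c$. Schymura, Seidel and Weltge [16] obtain lower bounds for Voronoi cells of lattices by a related embedding of hard polytopes.

**Lemma 7.** *Let $c$ be as in Lemma 6. There are elements $g_S\in G$, indexed by the stable sets $S\subseteq V$, with the following property. For any $\alpha\in\mathbb R^V$ and $\beta\in\mathbb R$ there are $x\in X$ and $\mu>0$ such that*
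$$\langle x,c-g_Sc\rangle=\mu\Big(\beta-\sum_{v\in S}\alpha_v\Big)\quad\text{for all }S,$$
*and $\langle x,c-gc\rangle\ge0$ for every other $g\in G$. For rational data, $x$ can be computed in polynomial time.*

Proof: For $j\in J$, let $d_j$ agree with $c$ at $(j,z_j)$ and $(j,z_j+1)$ and vanish elsewhere. Since $c_{b,\ell}\ne0$ whenever $\ell\ne z_b$, we have $d_j\ne0$.

For $w\in\{0,1\}^J$ with $Nw\equiv0\pmod 2$, let $g_w$ change the signs at these two positions in each block $j$ with $w_j=1$. Then $s_j=w_j$ and all other $s_b$ vanish, so $Ms=0$ and $g_w\in G$. Moreover,
$$c-g_wc=2\sum_jw_jd_j.$$
The $d_j$ have disjoint supports. So every real linear function of $w$ has the form $\langle p,c-g_wc\rangle$ for an explicit vector $p$.

We choose four vectors $p_i$ and write $\phi_i(g)=\langle p_i,c-gc\rangle$.

Let $p_1$ agree with $c$ on the blocks $\{0\}\cup K$ and vanish elsewhere. Then
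$$\phi_1(g)=\tfrac12\sum_{b\in\{0\}\cup K}\|c_b-g_bc_b\|^2\ge0.$$
Equality forces $t_b=0$ on these blocks, because $z_b$ is unique. It then forces $U_b\subseteq\{z_b\}$, so $U_b=\emptyset$. By (3), it follows that $t_j=0$ for all $j\in J$ and that $\sum_jN_{kj}s_j=0$ for all $k\in K$.

Let $p_2=c-p_1-\sum_jd_j$. If $\phi_1(g)=0$, then
$$\phi_2(g)=2\sum_{j\in J}\ \sum_{\ell\in U_j\setminus\{z_j,z_j+1\}}c_{j,\ell}^2\ge0,$$
with equality exactly when $g$ is one of the elements $g_w$.

Choose $p_3$ so that
$$\phi_3(g_w)=\sum_{e=uv\in E}(w_u+w_v+w_e-w_*).$$
Each term is even and at least $-1$, so it is nonnegative. All terms vanish in exactly two cases. The first is $w=0$. In the second, $w_*=1$, the set $S=\{v\in V\mid w_v=1\}$ is stable, and $w_e=1-w_u-w_v$ for each edge. Every stable set arises in this way, and we call the corresponding element $g_S$.

Finally, choose $p_4$ so that $\phi_4(g_w)=\beta w_*-\sum_{v\in V}\alpha_vw_v$, and put
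$$x=\mu(R^3p_1+R^2p_2+Rp_3+p_4).$$
If $g$ is neither the identity nor some $g_S$, then one of $\phi_1(g),\phi_2(g),\phi_3(g)$ is nonzero, and the first nonzero one is positive. So a large $R$ gives the required inequalities, and a small $\mu>0$ puts $x$ in $X$.

For rational data, all the values $\phi_i(g)$ have a common denominator $\Delta$ and absolute value at most $\Phi=2\|c\|_\infty\max_i\|p_i\|_1$. Both numbers have polynomial encoding length, and $R=3\Delta\Phi+1$ suffices. □

The linear extension complexity of a polytope is the least number of inequalities in a linear program that projects onto it. The semidefinite version is the least matrix order of such a semidefinite program.

We use the factorization theorems of Yannakakis [18] and of Gouveia, Parrilo and Thomas [6]. For a polytope of positive dimension, these two complexities equal the nonnegative rank and the positive semidefinite rank of its slack matrix. Also, if a polytope has an extension of size $q$, then any matrix of slacks of valid inequalities at points of the polytope has the corresponding rank at most $q+1$.

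**Theorem 4.** *For every nonempty graph without isolated nodes, the group $G$ on $4m$ variables has a complete fundamental domain that fixes $3m$ binary variables. Every complete GDD $F$ for $G$ has the following properties.*

*(a) The linear and semidefinite extension complexities of $F\cap X$ are each at least the corresponding complexity of the stable set polytope of the graph, minus one.*

*(b) If the first vector $c$ of $F$ is rational, then from the graph, $c$ and an integer $\beta$ one can compute in polynomial time a point of $X$ that lies in $F$ exactly when every stable set has size at most $\beta$.*

Proof: The first claim is Lemma 5. By Lemma 6,
$$F=\{x\mid\langle x,c-gc\rangle\ge0\ \ \forall g\in G\}.$$
So the point in Lemma 7 lies in $F$ exactly when $\sum_{v\in S}\alpha_v\le\beta$ for every stable set $S$. Taking all $\alpha_v=1$ proves (b).

For (a), take one such point for each facet of the stable set polytope. Consider the slacks of the inequalities $\langle x,c-g_Sc\rangle\ge0$ at these points. Up to transposition and positive scaling of rows, they form the slack matrix of the stable set polytope. The factorization theorems give the bound. □

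By (b), separation over $F_c$ is NP-hard whenever complete ordering vectors for these groups are chosen by a polynomial time rule.

Pelleriti and Pokutta [14, Main Theorem 4] construct bounded-degree graphs whose stable set polytopes have linear and semidefinite extension complexity $2^{\Omega(|V|)}$. This improves the bound $2^{\Omega(|V|/\log|V|)}$ of Göös, Jain and Watson [5] for linear extensions. Attaching a pendant edge to each isolated node keeps the original polytope as a face. For these graphs $n=O(|V|)$, so both bounds in (a) are $2^{\Omega(n)}$.

## 7 Conclusions

An ordering vector can break the symmetries of any group acting on a binary cube, but for some groups every ordering vector does so inefficiently. In our examples the cost comes from the linear rule, since the same groups have complete systems of linear size. Lemma 2 suggests an alternative: choose the representatives for a normal subgroup so that the remaining symmetries preserve them, even when no linear function makes that choice.

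The two kinds of lower bound have different scopes. Theorems 2 and 3 apply to every description of the chosen binary points, but exclude auxiliary variables. Theorem 4 allows auxiliary variables, but concerns the domain itself and not the convex hull of its binary points. We do not know whether that convex hull can have exponential extension complexity for every complete ordering vector while some other choice of representatives has a compact one.

It also remains open whether the gap in Theorem 3 can be attained by a fundamental domain of a group that only permutes variables. Finally, our groups were built to exhibit these gaps, and we have not tested how often the same obstruction arises in applied models.
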